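# Evaluating a Noise-Smoothed Contrastive Loss and Its Gradient in Almost-Linear Time in Every Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For any $N$ labeled points in $\mathbb R^D$, we compute the smoothed neighborhood component loss of every point, and the gradient at every point, in total time $D\,N^{1+o(1)}$. The error can be any $\varepsilon\ge N^{-o(1)}$. The loss is averaged over Gaussian noise whose variance equals the temperature, and each point counts among its own candidates.

For $K$-class classification with class vectors of equal norm, we evaluate the cross-entropy or max-margin loss and its gradient at a noisy copy of any feature within $r$ noise standard deviations of its class vector. The noise variance must be at least the temperature. With $n=Ke^{r^2/2}$, preprocessing takes time $D\,n^{1+o(1)}$ and each example takes time $D\,n^{o(1)}$, for error and failure probability at least $n^{-o(1)}$.

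The data structure draws the noise itself, so the noise of different examples is dependent. Noise-free losses are not covered.

## FIELD

This paper concerns worst-case guarantees for search-based evaluation of losses over large output spaces.

## BACKGROUND

Scoring $N$ examples against $K$ outputs costs $NKD$ operations. Search structures avoid the enumeration, but their guarantees deteriorate with the dimension $D$. Kale, Holtmann-Rice, Kumar, Yan and Yu (US 10,510,021; see also Yen et al., ICML 2018) proposed splitting each score into blocks and reconciling the blocks through messages. They prove that the messages converge. Their cost bound, however, depends on how many labels the blocks retrieve, and this can be all $K$.

The question behind their method is whether a block decomposition can provably remove the curse of dimensionality from loss evaluation.

## SUMMARY

We show that it can when the embedding is noisy. We split the *noise* into blocks and let the data structure draw them. Each example receives almost exactly the right noise distribution, but is steered to a point whose hard negatives are already known.

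A first result concerns metric learning (Theorem 4). All $N$ smoothed losses and all $N$ gradients, with every point serving as a candidate, are computed in time
$$D\,N\exp\!\Big(O\big(\sqrt{\log N\,\log\log N}\big)\Big)$$
for fixed accuracy. The points and the dimension are arbitrary, and the exponent of $N$ is optimal. The noise variance equals the temperature. A version holds for arbitrary product distributions on discrete codes, with a larger overhead.

A second result concerns classification (Theorem 5). For features within distance $r$ of their class vector, in noise units, a noisy example costs subpolynomial time after preprocessing of about $Ke^{r^2/2}$. The noise variance is at least the temperature, and unequal class norms cost an extra factor. This size is essentially optimal among structures that answer at precomputed points (Proposition 6).

A third result solves a classical problem in which the noise is part of the definition. A near-optimal input distribution for the Gaussian channel with any $K$ input points is found in time $D\,K^{1+o(1)}$, for additive error at least $K^{-o(1)}$ (Theorem 7).

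## DETAILED DESCRIPTION

Losses of noisy embeddings arise in the information bottleneck (Alemi et al., ICLR 2017), in the aggregate posterior of a variational autoencoder (Hoffman and Johnson, 2016), and in randomized smoothing (Duchi, Bartlett and Wainwright, 2012). Their *average* over a data set is easy to estimate by sampling a few examples. The expensive task is to obtain the loss and gradient of every example. To our knowledge, no earlier method does this in almost-linear time in every dimension.

One line of work samples or bounds the sum over outputs. Minibatch InfoNCE cannot certify more mutual information than the logarithm of the batch size (Poole et al., ICML 2019). The pairwise bounds of Kolchinsky and Tracey (2017) take quadratic time and need not be tight.

A second line uses search. Mussmann and Ermon (ICML 2016) reduce softmax sampling to inner product search. For softmax attention in fixed dimension, the exponent of Huang and Chen (arXiv:2611.06055) tends to 2 as $D$ grows. Charikar, Kapralov, Nouri and Siminelakis (arXiv:2011.06997) estimate a Gaussian kernel density $\mu$ in time $\mu^{-0.173+o(1)}$. At a noisy point the kernel values can be about $e^{-D/2}$, so this gives nothing directly when $D\gg\log N$.

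Several of our ingredients are known:

- Trees of random filters underlie locality-sensitive filtering (Becker, Ducas, Gama and Laarhoven, SODA 2016; Christiani, SODA 2017; Andoni, Laarhoven, Razenshteyn and Waingarten, SODA 2017). These are the closest data structures. They return an approximate neighbor of a given query.
- Selecting a sample from shared proposals is channel simulation (Harsha, Jain, McAllester and Radhakrishnan, 2007; Li and El Gamal, 2018). The Poisson matching lemma (Li and Anantharam, 2021) is an information-theoretic counterpart of our short lists.
- Rejection sampling in segments cut at stopping times comes from interactive compression (Barak, Braverman, Chen and Rao, STOC 2010).

Our contribution is a tree that simulates the noise and retains the exact top labels, at almost-linear cost on worst-case data.

### 1. Problem Setup

Each label $k\in[K]$ has a density $Q_k$, and a query is a density $Q$ of the same kind. We consider two cases.

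- **Gaussian case.** $Q_k=\mathcal N(w_k,I_D)$ and $Q=\mathcal N(\phi,I_D)$, with arbitrary means. Any common nonsingular covariance reduces to this case by a linear map.
- **Discrete case.** $Q_k$ and $Q$ are arbitrary product distributions on $[q]^B$. Here we put $D=qB$.

Time is counted in real arithmetic operations, including exponentials, logarithms, rounding, and uniform or Gaussian draws. Queries are fixed independently of the structure's randomness. We take $\varepsilon,\delta\in(0,1/4]$ and write $\log x=\max(1,\ln x)$.

All overheads have the form
$$\Gamma(n,\psi)=\exp\!\big(O(\psi+\sqrt{\psi\log n})\big),$$
which is $n^{o(1)}$ when $\psi=o(\log n)$. With $\ell=\log(\varepsilon^{-1}\log n)$, we abbreviate
$$\Gamma_n=\begin{cases}\Gamma(n,\ell)&\text{in the Gaussian case,}\\ \Gamma\big(n,\ell(\ell+\log D)\big)&\text{in the discrete case.}\end{cases}$$
The Gaussian overhead does not depend on $D$ or on the points.

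#### 1.1 Loss and Gradient Approximation via Perturbed Search

Fix weights $a_k\ge0$ and $m$ rankings $s_1(k,u),\dots,s_m(k,u)$ of the labels, with ties broken by index. Call $K+\sum_k a_k$ the *size* of the instance. At a point $u$, label $k$ is

- a *leader* if it is among the $m$ best labels in some ranking;
- *visible* if $a_kQ_k(u)\ge Q(u)$.

There are at most $m^2$ leaders.

**Definition.** A *perturbed search* answers a query $Q$ with a point $u$ and a set $S$ of at most $m^2$ labels. It has failure probability $\delta$ if the answer can be coupled with $u^*\sim Q$ so that, with probability at least $1-\delta$, we have $u=u^*$ and $S$ contains every visible leader at $u$.

Exponential clocks reduce softmax evaluation to this problem, as in Cohen's size estimator (1997) and the Gumbel method of Mussmann and Ermon. For $c_k>0$ and $\alpha\ge1$, put
$$Z(u)=\sum_k\big(c_kQ_k(u)\big)^\alpha,\qquad p_k(u)=\frac{(c_kQ_k(u))^\alpha}{Z(u)}. \tag{1}$$

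**Lemma A.** *Let $n=K+\sum_kc_k$. One perturbed search, of size $n(\varepsilon^{-1}\log n)^{O(1)}$, with $m=O(\varepsilon^{-3})$ and failure probability $\varepsilon/10$, yields a point $u$, a number $\hat Z$ and labels $k_1,\dots,k_m$. These can be coupled with $u^*\sim Q$ and conditionally independent $k_t^*\sim p(u^*)$ so that the following holds with probability at least $1-\varepsilon$. We have $u=u^*$, and if $Z(u)\ge Q(u)^\alpha$, then*
$$k_t=k_t^*\ \text{ for all }t,\qquad |\ln\hat Z-\ln Z(u)|\le\varepsilon,\qquad \Big\|\frac1m\sum_te_{k_t}-p(u)\Big\|_2\le\varepsilon .$$

**Proof.** Let $\delta=\varepsilon/10$ and $m=\lceil4/\delta^3\rceil$. Draw independent unit exponentials $E_{kt}$ and set
$$s_t(k,u)=\frac{(c_kQ_k(u))^\alpha}{E_{kt}},\qquad a_k=c_k\Big(1+\sum_t\frac{\ln(m/\delta)}{E_{kt}}\Big).$$
With probability $1-\delta$, every $E_{kt}$ is at least $\eta=\delta/(Km)$. Also $\mathbb E[E_{kt}^{-1};E_{kt}\ge\eta]\le1+\ln(1/\eta)$. By Markov's inequality the size bound therefore holds with probability at least $1-2\delta$. Otherwise we abort.

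Let $k_t$ maximize $s_t(\cdot,u)$ over $S$, and put $\hat Z=m/\sum_ts_t(k_t,u)^{-1}$.

Apply the search guarantee conditionally on the clocks, so that $u^*$ is independent of them. Let $k_t^*$ be the overall winner of ranking $t$ at $u^*$. Given $u^*$ with $Z(u^*)>0$, the $k_t^*$ are independent with law $p(u^*)$. The numbers $E'_t=Z(u^*)/s_t(k_t^*,u^*)$ are independent unit exponentials.

With probability $1-\delta$, all $E_t'\le\ln(m/\delta)$. If also $Z\ge Q^\alpha$, then $k=k_t^*$ satisfies
$$c_kQ_k=(ZE_{kt}/E'_t)^{1/\alpha}\ge Q\cdot\min\{1,E_{kt}/\ln(m/\delta)\}.$$
Thus $k_t^*$ is a visible leader, and $k_t=k_t^*$ when the search succeeds. In that case $Z/\hat Z$ is the mean of the $E'_t$. This mean and the empirical law of the $k_t^*$ each have mean squared error at most $1/m$. Chebyshev's inequality gives both estimates except with probability $2\delta$. ∎

### 2. Noise Decomposition

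Until Section 2.3, let $Q_k=\prod_{j=1}^BQ_k^j$ and $Q=\prod_{j=1}^BQ^j$ be products of positive densities on $B$ blocks. A density evaluated on some of the blocks means the corresponding marginal. Let $n=K+\sum_ka_k$, and define the block scores
$$\lambda_{kj}(u)=\ln\frac{Q_k^j(u_j)}{Q^j(u_j)}.$$
Fix $\Lambda\ge1$. Call $u$ *regular* if $|\lambda_{kj}(u)|\le\Lambda$ for all $k,j$. Call $Q$ regular if $u\sim Q$ is regular with probability at least $1-\delta$. Put
$$\Delta=12\sqrt{\Lambda\ln(n/\delta)\ln(4m^2/\delta)}.$$

Pruning by partial scores could discard a label that recovers in later blocks. The next theorem bounds the slack needed to prevent this.

**Theorem 1.** *Let $Q$ be regular and $u\sim Q$. Order the blocks uniformly at random, independently of $u$. With probability at least $1-3\delta$, the point $u$ is regular and every visible leader $k$ satisfies*
$$e^\Delta(1+a_k)\,Q_k(x)\ge Q(x)\quad\text{for every prefix }x\text{ of }u. \tag{2}$$

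**Proof.** We first bound the squared block scores of all visible labels. By independence of the blocks,
$$X_k=\prod_j\frac{1+e^{\lambda_{kj}}}2=e^{\frac12\sum_j\lambda_{kj}}\prod_j\cosh\frac{\lambda_{kj}}2$$
has mean 1. So with probability at least $1-2\delta$, the point $u$ is regular and $X_k\le n/\delta$ for all $k$. Fix such a $u$.

A visible label has $\sum_j\lambda_{kj}\ge-\ln n$, and hence
$$\sum_j\ln\cosh(\lambda_{kj}/2)\le\tfrac32\ln(n/\delta).$$
Integrating $\tanh t\ge t/(1+t)$ gives $\ln\cosh t\ge t^2/(2+2t)$ for $t\ge0$. Thus $\ln\cosh(\lambda/2)\ge\lambda^2/(12\Lambda)$ for $|\lambda|\le\Lambda$, and
$$\sum_j\lambda_{kj}^2\le V:=18\Lambda\ln(n/\delta).$$

Now fix a visible leader $k$. Generate the order by independent uniform times $t_j\in[0,1]$, and put
$$Y(t)=\sum_j\lambda_{kj}\mathbf 1[t_j\le t],\qquad Y^*=\sup_t\big(\mathbb EY(t)-Y(t)\big).$$
Visibility gives $\mathbb EY(t)=t\sum_j\lambda_{kj}\ge-\ln(1+a_k)$. So (2) holds if $Y^*\le\Delta$.

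Let $\sigma_j$ be independent random signs. For $s>0$,
$$\mathbb Ee^{sY^*}\le\mathbb E\exp\Big(2s\sup_t\sum_j\sigma_j\lambda_{kj}\mathbf 1[t_j\le t]\Big)\le4\prod_j\cosh(2s\lambda_{kj})\le4e^{2s^2V}.$$
The first step is symmetrization. For the second, condition on the times and apply Doob's $L^2$ inequality to the exponential of $s$ times the signed partial sums.

Taking $s=\Delta/(4V)$ gives $\Pr[Y^*>\Delta]\le4e^{-\Delta^2/(8V)}=\delta/m^2$. A union bound over the leaders finishes the proof. ∎

#### 2.1 Noise Decomposition Guided Search

A node of our tree holds a prefix, a list of labels, and one positive *message* per listed label. The parameters are
$$b=e^\Delta n,\qquad\gamma=\Lambda+\ln\frac{2B(1+\ln b)}\delta,\qquad h=\sqrt{\gamma\ln b},$$
$$C=e^{h+\Lambda},\qquad F=\big\lceil(1+\ln b)\,C/\delta\big\rceil .$$

---

**Algorithm 1: Building the Tree**

1. Renumber the blocks in uniformly random order. Create a root with empty prefix, list $[K]$ and messages $\mu_k=e^\Delta(1+a_k)$.
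2. At a node $v$ with prefix $x$ and list $L$, draw $F$ independent completions of $x$ from the following mixture on the remaining blocks:
$$M_v=\frac{\sum_{k\in L}\mu_kQ_k}{\sum_{k\in L}\mu_k}.$$
3. Store each completion and the value of $M_v$ on each of its initial segments. Also store the $m$ best labels of $L$ under each ranking at the completed point.
4. For each nonempty proper initial segment $\xi$ of each completion, compute
$$\mu_k'=\mu_k\,\frac{Q_k(\xi)}{e^hM_v(\xi)},\qquad L'=\{k\in L:\mu'_k\ge1\}. \tag{3}$$
If $L'\ne\emptyset$, create a child with prefix $(x,\xi)$, list $L'$ and messages $\mu'$. Process it from step 2.

---

Given a query $Q$, the *stopped segment* of a completion at $v$ is its shortest initial segment $\xi$ with $Q(\xi)\ge e^hM_v(\xi)$. If there is none, it is the whole completion. Write $R=Q(\xi)/M_v(\xi)$ for the ratio on the stopped segment.

---

**Algorithm 2: Answering a Query**

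1. Start at the root.
2. Scan the node's completions in order. Accept each with probability $(R/C)\,\mathbf 1[R\le C]$, and stop at the first acceptance.
3. If none is accepted, draw the remaining blocks from $Q$ and return the point with $S=\emptyset$.
4. Otherwise append the accepted stopped segment to the prefix.
   - If the point is complete, return it with its stored labels.
   - If the corresponding child exists, move there and go to step 2.
   - Otherwise draw the remaining blocks from $Q$ and return the point with $S=\emptyset$.

---

#### 2.2 Error Analysis

Let $T\ge B$ bound the time to sample from one product density, to evaluate all its block factors at a point, or to evaluate one ranking score.

**Theorem 2.** *For every regular query, Algorithms 1 and 2 perform a perturbed search with failure probability $4\delta$. Building takes time $nT\,\Gamma(n,\psi)$ and a query takes time $T\,\Gamma(n,\psi)$, where*
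$$\psi=\Lambda\log(m/\delta)+\log(B\log n).$$

**Proof.** *An exact sample.* For the analysis only, modify Algorithm 2 as follows. On reaching a node, first draw a private completion from $Q$.

- If its stopped ratio exceeds $C$, halt and use it. Call this an *overflow*.
- Otherwise scan as before. If nothing is accepted, halt and use the private completion. Call this a *miss*.

Let $u^*$ be the resulting point. Run with the same coins, the two versions agree unless an overflow or a miss occurs.

We claim that, given the block order and the history up to arrival at a node $v$, the remaining blocks of $u^*$ have law $Q$. We use induction on the number of remaining blocks.

Arrival at $v$ depends only on the completions of its ancestors and on the query's coins. The completions at $v$ are therefore still independent draws from $M_v$. Let $G=\{R\le C\}$, an event determined by the stopped segment, and let $p=Q(G)$.

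Whether the stopped segment has length $i$ is determined by its first $i$ blocks. Changing measure separately for each length gives, for any event $A$ about the stopped segment,
$$\Pr[\text{a given completion is accepted and lies in }A]=\frac{\mathbb E_{M_v}[R\,\mathbf 1_{A\cap G}]}C=\frac{Q(A\cap G)}C .$$
So the first accepted segment has the stopped law of $Q(\cdot\mid G)$. The blocks after it have law $Q$, either by induction or because they are drawn directly. Since $Q$ is a product, the whole completion has law $Q(\cdot\mid G)$.

On a miss at $v$, the private completion also has law $Q(\cdot\mid G)$, because the scan is independent of it. An overflow at $v$ has probability $1-p$ and gives law $Q(\cdot\mid G^c)$. These cases combine to $Q$, proving the claim. In particular, in the original block numbering, $u^*\sim Q$ is independent of the random order, and Theorem 1 applies.

*Overflows and misses.* Before the last block of a stopped segment, the ratio is below $e^h$. That block, say $j$, multiplies the ratio by $Q^j(u_j)$ divided by a convex combination of the $Q_k^j(u_j)$. For regular $u^*$ this factor is at most $e^\Lambda$. Hence an overflow forces $u^*$ to be irregular.

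A miss at a given node has probability $p(1-p/C)^F\le C/F$. The cost analysis below shows that a path has at most $1+\ln b$ nodes. So the total probability of a miss is at most $\delta$.

*Leaders survive.* With probability at least $1-4\delta$, the event of Theorem 1 holds and there is no miss. Then $u=u^*$. Each segment $\xi$ that the query appends without completing the point has $e^hM_v(\xi)\le Q(\xi)$. By (3) and (2), the message of a visible leader $k$ at each resulting prefix $x$ is at least
$$e^\Delta(1+a_k)\,\frac{Q_k(x)}{Q(x)}\ge1 .$$
So $k$ is never removed, every required child exists, and the query ends at a stored completion. A leader among all labels is also a leader within any list containing it. Hence $k\in S$.

**Cost Analysis.** By the definition of $M_v$, the messages in (3) satisfy
$$\sum_{k\in L}\mu'_k=e^{-h}\sum_{k\in L}\mu_k .$$
They sum to $b$ at the root, and every retained message is at least 1. A list at depth $d$ therefore has at most $be^{-hd}$ labels. In particular $d\le(\ln b)/h\le\ln b$.

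Each node has at most $FB\le e^{h+\gamma}$ children. The lists at depth $d$ thus have total length at most
$$e^{(h+\gamma)d}\,be^{-hd}=be^{\gamma d}\le be^h .$$
Summing the geometric series gives at most $2be^h$ list entries, each costing $O(FmT)$. Building takes time $O(nTm\,e^{\Delta+2h+\gamma})$. A query reads stored values of $M_v$, and takes time $O((1+\ln b)FT+m^2)$.

Finally, $\Delta=O(\psi+\sqrt{\psi\log n})$, $\gamma=O(\psi)$, and $h\le\sqrt{\gamma\ln n}+(\gamma+\Delta)/2$. ∎

#### 2.3 Removing Regularity

**Theorem 3.** *In the Gaussian and discrete cases, let each ranking score be computable in time $O(D)$. A perturbed search of size $n$, with failure probability $\delta$ for every query, can be built in time $nD\,\Gamma(n,\psi)$ and queried in time $D\,\Gamma(n,\psi)$. Here*
$$\psi=\begin{cases}\log(m\,\delta^{-1}\log n)&\text{in the Gaussian case,}\\ \log(D/\delta)\log(m/\delta)+\log\log n&\text{in the discrete case.}\end{cases}$$
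*In particular, Lemma A needs preprocessing time $nD\Gamma_n$ and query time $D\Gamma_n$.*

**Proof.** It suffices to obtain failure probability $O(\delta)$.

*Gaussian case, bounded distances.* Suppose first that $\|w_k-\phi\|\le\rho_1$ for all $k$, where $\rho_1\ge1$. Represent $\mathcal N(w,I)$ as
$$u=B^{-1/2}\sum_{j=1}^Bu_j,\qquad u_j\sim\mathcal N(w/\sqrt B,\,I)\ \text{independent}.$$
The likelihood ratio between two means is the same for $(u_1,\dots,u_B)$ as for $u$. Visibility is therefore unchanged.

If $\rho=\|w_k-\phi\|$, then $\lambda_{kj}\sim\mathcal N(-\rho^2/(2B),\rho^2/B)$. For $B\ge\rho_1^2$,
$$\Pr\Big[\max_{k,j}|\lambda_{kj}|>1\Big]\le2KB\,e^{-B/(8\rho_1^2)}.$$
So some $B=O(\rho_1^2\log(K\rho_1/\delta))$ makes $Q$ regular with $\Lambda=1$. Theorem 2 applies with $T=O(BD)$.

*Gaussian case, arbitrary distances.* A label at distance $\rho$ is visible with probability at most
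$$\sqrt{a_k}\int\sqrt{Q_kQ}=\sqrt{a_k}\,e^{-\rho^2/8}.$$
With probability $1-\delta$, no label beyond distance $\rho_0=\sqrt{8\ln(n/\delta)}$ is visible.

We use the hash functions of Datar, Immorlica, Indyk and Mirrokni (2004). Put
$$J=\lceil\log_2(K/\delta)\rceil,\qquad\omega=m^2J\rho_0/\delta,\qquad\rho_1=2\omega .$$
Bucket the means by the values of $J$ independent functions $w\mapsto\lfloor(\langle g,w\rangle+o)/\omega\rfloor$, with $g$ standard Gaussian and $o$ uniform in $[0,\omega]$. One such function separates two points at distance $\rho$ with probability at most $\rho/\omega$. It joins them with probability at most $\omega/\rho$.

Build a tree for each nonempty bucket, and send a query to the bucket of $\phi$. If that bucket is empty, return a fresh sample and $S=\emptyset$. With probability at least $1-K2^{-J}\ge1-\delta$, the bucket has no label beyond distance $\rho_1$, so the bounded case applies.

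Choose the coupling conditionally on the hash functions, so that $u^*$ is independent of them. The leaders at $u^*$ within distance $\rho_0$ then all lie in the query's bucket, except with probability $m^2J\rho_0/\omega=\delta$. They are leaders within that bucket too. The total failure probability is at most $7\delta$.

The bucket sizes add up to $n$, and $B=(m\delta^{-1}\log n)^{O(1)}$. This gives the stated time.

*Discrete case.* Mix every block distribution with the uniform distribution, giving the latter weight $\delta/B$. Denote the resulting products by $\tilde Q_k$ and $\tilde Q$. Every point is now regular with $\Lambda=\ln(qB/\delta)$.

We have $\tilde Q_k\ge(1-\delta)Q_k$ and $\tilde Q\ge(1-\delta)Q$ pointwise. So $\tilde Q$ is within total variation distance $\delta$ of $Q$. The set $A=\{\tilde Q>2Q\}$ has $Q(A)\le\tilde Q(A)-Q(A)\le\delta$. Outside $A$,
$$a_kQ_k\ge Q\quad\Longrightarrow\quad3a_k\tilde Q_k\ge2Q\ge\tilde Q .$$
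Apply Theorem 2 to the modified densities, with weights $3a_k$ and the original rankings. Couple its sample from $\tilde Q$ optimally with a sample from $Q$. The failure probability is at most $6\delta$. ∎

### 3. Practical Considerations

**Who draws the noise.** The structure cannot answer at a noisy point supplied from outside, so it does not speed up noise-free prediction. For externally supplied queries, Andoni et al. (2017) prove a lower bound in their list-of-points model on the hypercube: with polynomial space, the query exponent tends to 1 as the planted correlation tends to 0.

**Dependence between queries.** Queries to one tree share stored noise. Their errors need not average out as they do in an independent minibatch. Theorems 4 and 7 obtain concentration from independent trees.

**Updates and constants.** The tree is static. In Theorem 4, rebuilding it is included in the cost of a full gradient. The overhead is asymptotic, and we make no claim about speed at present data sizes.

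## EXAMPLE EMBODIMENTS

The first and last applications use the following estimate. In it, and in Theorems 4 and 7, we take $\alpha=1$ in (1).

**Lemma B.** *In either case, let all $c_k\ge1$ and $n=K+\sum_kc_k$. All $K$ numbers*
$$H_k=\mathbb E_{u\sim Q_k}\ln\frac{Z(u)}{c_kQ_k(u)}$$
*can be computed within $\varepsilon$ in time $nD\Gamma_n$. The failure probability can be any fixed power of $\varepsilon/n$.*

**Proof.** The variable $X=\ln(Z/(c_kQ_k))$ is nonnegative and has $\mathbb Ee^X\le n$. Clipping it at $\kappa=\ln(n/\varepsilon)$ changes its mean by at most $ne^{-\kappa}=\varepsilon$.

Build the structure of Lemma A with accuracy $\varepsilon/\kappa$, and query every $Q_k$. The condition $Z\ge Q_k$ always holds. Clip each estimate of $X$ to $[0,\kappa]$, using 0 if it is undefined. Its mean is within $3\varepsilon$ of $H_k$.

Average over $O(\kappa^3/\varepsilon^2)$ independent structures. Hoeffding's inequality and a union bound give the claim, after rescaling $\varepsilon$. ∎

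**Metric learning.** Give example $i\in[N]$ a density $Q_i$ and a label. Let $\mathcal P_i$ be the set of examples with the same label, including $i$. Define
$$L_i=\mathbb E_{u\sim Q_i}\ln\frac{\sum_{j=1}^NQ_j(u)}{\sum_{j\in\mathcal P_i}Q_j(u)},\qquad L=\sum_iL_i .$$
For $Q_i=\mathcal N(\phi_i,I)$ the scores are $-\|u-\phi_j\|^2/2$. This is the logarithmic neighborhood component loss of Goldberger et al. (2004), with a noisy anchor and with the anchor's own term retained. With distinct labels it is the InfoNCE loss over all $N$ candidates.

**Theorem 4.** *For arbitrary densities in either case and arbitrary labels, time $ND\Gamma_N$ suffices to compute the following, with probability at least $1-1/N$:*

1. *every $L_i$, within $\varepsilon$;*
2. *in the Gaussian case, every $\nabla_{\phi_i}L$, within Euclidean distance $\varepsilon$;*
3. *in the discrete case with softmax-parameterized blocks, every partial derivative of $L$ with respect to a logit, within $\varepsilon$.*

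**Proof.** Take all $c_j=1$. Then $L_i$ is $H_i$ for the whole data set minus $H_i$ for the class $\mathcal P_i$. The classes partition the data. Treating each class separately, with accuracy parameters chosen for $N$, therefore stays within the time bound. Lemma B gives part 1. For the other parts it suffices to differentiate
$$\Phi=\sum_iH_i=\int Z\ln Z-\sum_i\int Q_i\ln Q_i .$$

In the Gaussian case the last sum is constant. Since $|\ln Z|$ grows at most quadratically, we may differentiate under the integral and integrate by parts:
$$\nabla_{\phi_i}\Phi=-\int(\nabla_uQ_i)\ln Z=\int Q_i\,\nabla_u\ln Z=\mathbb E_{u\sim Q_i,\;k\sim p(u)}[\phi_k-\phi_i].$$
In this expectation, label $k$ has probability
$$\int\frac{Q_iQ_k}Z\le\int\sqrt{Q_iQ_k}=e^{-\|\phi_k-\phi_i\|^2/8}.$$
For a suitable $\kappa=O(\sqrt{\log(N/\varepsilon)})$, replacing differences longer than $\kappa$ by zero thus changes the mean by at most $\varepsilon$.

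Sample $k$ by Lemma A with accuracy $\varepsilon/\kappa$, which adds bias at most $2\varepsilon$. The average over $t$ independent structures has expected distance at most $\kappa/\sqrt t$ from its mean. By McDiarmid's inequality, $t=O(\kappa^2\varepsilon^{-2}\log N)$ makes all $N$ distances at most $\varepsilon$ with the required probability.

In the discrete case, for a logit $\theta$ of $Q_i$,
$$\partial_\theta\Phi=\mathbb E_{u\sim Q_i}\Big[\partial_\theta\ln Q_i(u)\cdot\ln\frac{Z(u)}{Q_i(u)}\Big],\qquad|\partial_\theta\ln Q_i|\le1 .$$
Multiply the clipped estimates in Lemma B by $\partial_\theta\ln Q_i(u)$. The same bias bound holds. A further factor $O(\log D)$ in the repetitions pays for the union bound over logits. Rescaling $\varepsilon$ finishes the proof. ∎

**Extreme classification.** Let $w_1,\dots,w_K\in\mathbb R^D$, $\theta_k\in[0,\beta]$ and $\alpha\ge1$. Consider the scores
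$$f_k(u)=\alpha\big(\theta_k-\tfrac12\|u-w_k\|^2\big).$$
Up to a shift common to all labels, these are affine in $u$. For class vectors of equal norm and $\beta=0$, they are the linear scores $\alpha\langle w_k,u\rangle$.

**Theorem 5.** *Fix $r\ge0$ and put $n=Ke^{\beta+r^2/2}$. For each loss below there is a structure, built in time $nD\Gamma_n$, that processes any example $(\phi,y)$ with $\|\phi-w_y\|\le r$ in time $D\Gamma_n$. Its output can be coupled with $u\sim\mathcal N(\phi,I)$ so that, with probability at least $1-\varepsilon$, it returns $u$ and the following:*

1. *for cross-entropy, the loss at $u$ within $\varepsilon$, and a sparse vector within Euclidean distance $\varepsilon$ of its gradient with respect to the scores;*
2. *for the max-margin loss $[1+\max_{k\ne y}f_k(u)-f_y(u)]_+$, the exact value and an exact subgradient.*

In particular, if $\beta+r^2+\log(1/\varepsilon)=o(\log K)$, then $N$ examples cost $D(N+K)K^{o(1)}$ in total.

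**Proof.** Put $c_k=\exp\big(\theta_k+r^2/2+r\sqrt{2\ln(1/\varepsilon)}\big)$. Then $p(u)$ in (1) is the softmax of $f(u)$. Since $r^2\le2\ln n$, we have $\sum_kc_k\le n\Gamma_n$.

With $\rho=\|\phi-w_y\|\le r$, the variable $\ln(Q_y(u)/Q(u))$ has law $\mathcal N(-\rho^2/2,\rho^2)$. So $c_yQ_y(u)\ge Q(u)$ with probability at least $1-\varepsilon$. On this event $Z(u)\ge Q(u)^\alpha$. The cross-entropy is $\ln Z(u)-\alpha\ln(c_yQ_y(u))$ and its gradient is $p(u)-e_y$. Part 1 follows from Lemma A and Theorem 3.

For part 2, apply Theorem 3 with $m=2$, both rankings equal to $f$, and $a_k=e\,c_k$. The best negative $k$ is a leader. If the loss is positive, then $f_k(u)>f_y(u)-1$, so on the same event
$$a_kQ_k(u)\ge c_yQ_y(u)\ge Q(u).$$
Thus $k$ is visible, and evaluation on $S\cup\{y\}$ is exact. If the loss is zero, it is also zero on that subset. Rescale $\varepsilon$. ∎

The factor $e^{r^2/2}$ cannot be avoided by a better choice of stored points.

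**Proposition 6.** *Let $r\ge1$ and $D\ge r^4$, and let the $w_k$ be sufficiently far apart. Let $U$ be a random finite set chosen independently of the query. Suppose that for each $\phi$ within distance $r$ of some $w_k$, the set $U$ can be coupled with $u\sim\mathcal N(\phi,I)$ so that $\Pr[u\in U]\ge1/2$. Then $\mathbb E|U|\ge Ke^{r^2/2-O(r)}$.*

**Proof.** Take $\phi=w_k+\zeta$, with $k$ uniform and $\zeta$ uniform on the sphere of radius $r$. Let $Q_\phi$ be the query density and $\bar Q=\mathbb E_\phi Q_\phi$. Write $u=\phi+g$.

Since $\mathbb Ee^{\langle\zeta,v\rangle}\le e^{r^2\|v\|^2/(2D)}$, center $k$ contributes at most
$$\frac1K\exp\Big(\frac{r^2\|\zeta+g\|^2}{2D}-r^2-\langle\zeta,g\rangle\Big)$$
to $\bar Q(u)/Q_\phi(u)$. With probability $0.9$, we have $|\langle\zeta,g\rangle|=O(r)$ and $\|\zeta+g\|^2\le D+O(\sqrt D)$. The contribution of the other centers tends to zero in probability as their separation grows. So with probability $0.8$,
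$$Q_\phi(u)\ge\tau\bar Q(u),\qquad\tau=Ke^{r^2/2-O(r)}.$$
With probability at least $0.3$, then, $U$ contains a point satisfying this inequality. By Markov's inequality, a fixed point satisfies it with probability at most $1/\tau$ over $\phi$. Hence $\mathbb E|U|\ge0.3\,\tau$. ∎

**Channel capacity.** For a distribution $\pi$ on $[K]$, put
$$d_k(\pi)=\mathrm{KL}\Big(Q_k\,\Big\|\,\sum_j\pi_jQ_j\Big),\qquad I(\pi)=\sum_k\pi_kd_k(\pi).$$
The capacity of the channel $k\mapsto Q_k$ is $\max_\pi I(\pi)$. The Blahut–Arimoto method (1972) needs every $d_k$ in every iteration, which costs order $K^2D$ by direct simulation.

**Theorem 7.** *For arbitrary $Q_1,\dots,Q_K$ in either case, with $K\ge2$, a distribution $\bar\pi$ with $I(\bar\pi)\ge\max_\pi I(\pi)-\varepsilon$ can be found in time $KD\Gamma_K$, with probability at least $1-1/K$.*

**Proof.** Let $\eta=\varepsilon/(2\ln K)$ and $\kappa=\ln(K/\eta)$. If all $\pi_k\ge\eta/K$, then $0\le d_k(\pi)\le\kappa$. With $c_k=K\pi_k/\eta\ge1$ we have $d_k(\pi)=\ln(1/\pi_k)-H_k$. Lemma B therefore estimates every $d_k(\pi)$ within $\varepsilon$ in time $KD\Gamma_K$.

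Run multiplicative weights, with iterates $\nu_t$. Use as gains the estimates of $d_k(\pi_t)$, clipped to $[0,\kappa]$, where $\pi_{t,k}=(1-\eta)\nu_{t,k}+\eta/K$. For any gains in $[0,\kappa]$, its average regret is at most $\varepsilon$ after $O(\kappa^2\varepsilon^{-2}\ln K)$ rounds (Freund and Schapire, 1997). Lemma B allows a union bound over these rounds.

Since $d_k\ge0$ and $I\le\ln K$,
$$\sum_k\nu_{t,k}\,d_k(\pi_t)\le\frac{I(\pi_t)}{1-\eta}\le I(\pi_t)+\varepsilon .$$
For any $\pi^*$, the difference $\sum_k\pi_k^*d_k(\pi_t)-I(\pi^*)$ is the KL divergence between two mixtures, so it is nonnegative. Let $\bar\pi$ be the average of the $\pi_t$. The regret bound and the concavity of $I$ give
$$I(\pi^*)\le\max_k\operatorname{avg}_t d_k(\pi_t)\le\operatorname{avg}_tI(\pi_t)+4\varepsilon\le I(\bar\pi)+4\varepsilon .$$
Rescaling $\varepsilon$ completes the proof. ∎
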